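\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\He}{He}

\title{Simulating Set Networks with Untrained Sum Pooling, Provably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in learning on sets is what a network gives up when it sums features over the elements. Sum pooling can be injective at polynomial width, but injectivity does not bound the size of the network that reads the sum. With holomorphic activations, sum pooling is even exponentially weaker than pairwise interaction. We prove that there is no such gap for ReLU. Every Lipschitz function of $n$ unordered points in $\R^d$ that has a polynomial-size network of any architecture is uniformly approximated by a polynomial-size DeepSets model. Moreover, the encoder can be one ReLU layer frozen at its Gaussian initialization. The proof treats the pooled vector as the gradient in the reconstruction attack of Wang, Lee and Lei, and carries their use of Stein's lemma from constant order to polynomial order. As by-products, we obtain fully polynomial algorithms for learning positive combinations of ReLUs and noiseless mixtures of linear regressions with Gaussian inputs.
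\end{abstract}

\section{INTRODUCTION}

Point clouds, particle systems and graph neighborhoods have no natural order. The simplest architecture that respects this is DeepSets \citep{zaheer}. It applies an encoder $\varphi$ to each of the elements $x_1,\dots,x_n\in\R^d$, adds the results, and passes the sum to a decoder $\rho$. Relational networks and set transformers \citep{santoro,settransformer} let the elements interact before they are pooled. All of these models are universal approximators, so they can only be told apart by their size.

The evidence so far points both ways. \citet{zweig} found a function that is easy for relational networks and needs exponential width in DeepSets, assuming complex inputs and holomorphic activations. Over the reals, polynomially many pooled features determine the multiset \citep{amir,pwang,tabaghi}. The decoders in these positive results come from inverting an injective map, and their size is not bounded. Two questions remain.

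\paragraph{Question 1:} {\em When encoder and decoder are both counted, can attention or any other architecture be superpolynomially smaller than a ReLU DeepSets model?}

We show that it cannot, for any target with a polynomial Lipschitz constant and any inverse-polynomial accuracy in the uniform norm.

\paragraph{Question 2:} {\em Must the encoder be designed or trained, or can the sum of standard random features be decoded efficiently?}

Random shallow encoders are known to separate multisets \citep{amir,davidson}. We show that a Gaussian ReLU layer can also be inverted in polynomial time, on all multisets at once.

Our starting point comes from privacy. \citet{wll} observed that the last-layer gradient of a random network is a sum of ridge functions of the \emph{weights}, with one ridge for each training example. Stein's lemma then yields moment tensors of the batch, and these yield the batch. A pooled vector has the same form, so a reconstruction attack can serve as a decoder. Their attack needs linearly independent examples and $n\le\tilde O(d^{1/4})$, whereas uniform approximation needs every input, including repeated and clustered points. Our contributions are as follows.

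\begin{itemize}
\item We prove that DeepSets with one frozen Gaussian ReLU layer simulates every Lipschitz invariant or equivariant network with polynomial overhead (Theorem~\ref{thm:main}).
\item We recover any $n$ points of the unit ball to accuracy $\varepsilon$ from their noisy pooled features in time $\poly(n,d,1/\varepsilon)$ (Theorem~\ref{thm:decode}). No separation, independence or randomness of the points is assumed.
\item The same method learns positive ReLU networks and noiseless mixtures of linear regressions in time polynomial in all parameters (Corollaries~\ref{cor:relu} and~\ref{cor:mlr}). The fastest earlier algorithms that we know of are superpolynomial.
\end{itemize}

\section{Related Work}

\paragraph{Sum Pooling.}
The classical universality proofs pool all monomials of degree at most $n$, of which there are $\binom{n+d}{d}$ \citep{segol}. For this reason the constant-depth simulation of attention by a virtual node in \citet{cai} has width of order $n^d$. \citet{wagstaff} proved that width $n$ is necessary when $d=1$. \citet{pwang} and \citet{tabaghi} reached polynomial width with a continuous decoder of unspecified complexity. \citet{amir} showed that $2nd+1$ generic neurons are injective for analytic nonpolynomial activations, and that piecewise linear encoders are never exactly injective. \citet{davidson} proved H\"older stability in expectation over the weights. To our knowledge, no polynomial-size decoder was known for a random encoder on arbitrary multisets.

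\paragraph{Data Reconstruction.}
The attack of \citet{wll} builds on the tensor method of \citet{zhong}. For trained models, \citet{iurada} prove identifiability results for random data, \citet{tansley} analyze exact solutions of a nonconvex reconstruction problem, and \citet{shen} treat polynomial activations. An attacker who designs the layer has more elementary options, such as isolating examples in bins along one direction \citep{fowl}. Binning could also be used to build encoders by hand. It relies on many neurons sharing a direction, which a Gaussian layer does not provide.

\paragraph{High-order Moments.}
Compressing a moment tensor one mode at a time is due to \citet{liuli} and was generalized by \citet{dk24}. Our compression step is theirs, and it is also close to the tensor-train SVD \citep{oseledets} and to matrix product state tomography \citep{cramer}. Their estimators have a cost exponential in the order. For positive combinations of $n$ ReLUs this gives time $\poly(d,n)2^{\poly(1/\varepsilon)}$ \citep{dk24}. The other bounds we know for that problem are $\poly(d)(n/\varepsilon)^{O(n^2)}$ \citep{dkkz} and $\poly(d)(n/\varepsilon)^{O(\log^2n)}$ \citep{dk20}. For recovering $n$ separated linear regressions, \citet{cls} need time $\exp(\tilde O(\sqrt n))$ and \citet{dk20} need quasipolynomial time.

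We remove the exponential cost by splitting each Gaussian weight into independent pieces. This is a discrete form of the multiple integral of \citet{ito}, and it has been used to make polynomials multilinear \citep{dkn}. We evaluate the result by the usual recursion for discrete signatures \citep{kiraly}, and we sample from a tensor train as in \citet{ferris}. The new step is to combine these tools so that moments of polynomial order can be both estimated and decomposed.

\section{Preliminaries}

\paragraph{Notation:}
Let $\sigma(t)=\max(t,0)$, let $\BB$ be the unit ball of $\R^d$, and let $D=d+1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The monic Hermite polynomials are $\He_\ell$, and $[z]_R$ is $z$ clipped to $[-R,R]$. The letters $c,C$ denote positive absolute constants. The size of a ReLU network is its number of nonzero weights. Running times count bit operations. Real inputs are read to polynomially many bits, and accuracy parameters are taken to be rational.

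A \emph{tensor train} is a tensor $T\in(\R^D)^{\otimes\ell}$ presented by matrices $A_t(j)$, for $t\in[\ell]$ and $j\in[D]$, through
\[
T_{j_1\dots j_\ell}=A_1(j_1)A_2(j_2)\cdots A_\ell(j_\ell).
\]
The first factor is a row and the last is a column. Concatenating two trains presents their tensor product.

\paragraph{Setup:}
Draw $W=(w_1,\dots,w_m)$ with independent $w_j\sim\cN(0,I_D)$. The last coordinate of $w_j$ is the bias. For $X=(x_1,\dots,x_n)\in\BB^n$, the pooled vector $G(X)\in\R^m$ is
\begin{equation}\label{eq:pool}
G_j(X)=\frac1n\sum_{i=1}^n\sigma\big(\ip{w_j}{(x_i,1)}\big).
\end{equation}
Since $n$ is fixed, the factor $1/n$ is only a normalization. The invariant DeepSets model outputs $\rho(G(X))$. The equivariant model outputs $\rho(x_i,G(X))$ at position $i$. We compare tuples up to order by
\[
\dist(X,X')=\min_{\pi\in S_n}\max_{i}\|x_i-x'_{\pi(i)}\|.
\]

\section{Method}

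We first recall the attack in the case where it applies directly, and then extend it to all multisets.

\subsection{Linearly Independent Elements}

Put $r_i=\sqrt{1+\|x_i\|^2}$, $u_i=(x_i,1)/r_i$ and $\lambda_i=r_i/n$. Then $G_j(X)=g(w_j)$, where
\begin{equation}\label{eq:g}
g(w)=\sum_{i=1}^n\lambda_i\sigma(\ip{w}{u_i}),\qquad \|u_i\|=1,\quad\lambda_i\ge0,\quad\Lambda:=\sum_i\lambda_i\le2 .
\end{equation}
The pooled vector thus lists the values, at Gaussian inputs, of a network whose neurons are the elements of the set. Define
\[
M_k=\sum_{i=1}^n\lambda_i\,u_i^{\otimes k}(u_i^{\otimes k})^\top,
\]
which we view both as a $D^k\times D^k$ matrix and as a tensor of order $2k$. By Stein's lemma, the correlation of $g$ with the Hermite tensor of order $2k$ is a known multiple of $M_k$. \citet{wll} use the second moment to find the span of the $u_i$, and decompose a third or fourth moment inside that span.

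Constant order is not enough in general. A regular $n$-gon and its rotation by $\pi/n$ are at distance about $1/n$, yet they share all moments of order less than $n$. So the order must be polynomially large, and the tensors cannot be written down.

\subsection{Arbitrary Multisets}

\paragraph{Splitting the weights.}
For each $j$, draw independent $\zeta_{j,1},\dots,\zeta_{j,L}\sim\cN(0,I_D)$, let $\bar\zeta_j$ be their mean, and set
\begin{equation}\label{eq:split}
\xi_{j,s}=L^{-1/2}w_j+\zeta_{j,s}-\bar\zeta_j .
\end{equation}
The covariance of $\xi_{j,s}$ and $\xi_{j,s'}$ is $\mathbf 1\{s=s'\}I_D$. Hence these vectors are independent standard Gaussians, and $w_j=L^{-1/2}\sum_s\xi_{j,s}$. For a tensor $T$ of order $\ell$, not necessarily symmetric, we replace its Hermite polynomial by
\begin{equation}\label{eq:Z}
Z_T(\xi)=\binom L\ell^{-1/2}\sum_{s_1<\dots<s_\ell}\ip{T}{\xi_{s_1}\otimes\dots\otimes\xi_{s_\ell}} .
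\end{equation}
This statistic obeys Stein's identity, has second moment $\|T\|_F^2$, and is easy to evaluate when $T$ is a tensor train. Given observations $y_j$ of $g(w_j)$, we estimate $\ip{T}{M_k}$ by
\begin{equation}\label{eq:est}
\mathrm{Est}(T)=\frac1{\kappa_{2k}\,m}\sum_{j=1}^my_j\,[Z_T(\xi_j)]_{\theta^{-2}},\qquad
\kappa_\ell=\binom L\ell^{1/2}L^{-\ell/2}\,\E_{z\sim\cN(0,1)}[\sigma(z)\He_\ell(z)] .
\end{equation}

\paragraph{Tracking the span.}
Every $M_k$ has rank at most $n$. Suppose the columns of $U_{k-1}$ nearly span the vectors $u_i^{\otimes(k-1)}$. Then the columns of $\bar U_k=U_{k-1}\otimes I_D$ nearly span the $u_i^{\otimes k}$. We estimate the small matrix $P_k=\bar U_k^\top M_k\bar U_k$, collect its leading eigenvectors in $V_k$, and put $U_k=\bar U_kV_k$. Only the matrices $V_k$ are stored.

\paragraph{Decomposing by sampling.}
Nearby elements make tensor decomposition ill conditioned, so we sample the components instead. For $o=(a,b,s)\in[D]^2\times\{\pm1\}$ define
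\begin{equation}\label{eq:povm}
E_o=\frac{(e_a+se_b)(e_a+se_b)^\top}{4D},\qquad Y_o=D\,s\,e_ae_b^\top .
\end{equation}
The numbers $\tr(M_K\,E_{o_1}\otimes\dots\otimes E_{o_K})/\Lambda$ form a mixture of $n$ product distributions, one for each element. When $K$ is large, a single string from this mixture reveals the element that produced it. Algorithm~\ref{alg} puts the three steps together.

\begin{algorithm}[t]
\caption{Decoding a pooled vector}\label{alg}
\begin{algorithmic}[1]
\State {\bf Setup:} The input is $W$, a vector $y\approx G(X)$ and an accuracy $\varepsilon$. With a small constant $c_0$, set
\[
N=10^6n^3,\quad\alpha=\frac{\varepsilon}{100N},\quad K=\Big\lceil\frac{2D^2}{\alpha^3}\Big\rceil,\quad\delta=\frac{\alpha^4}{2000n^2DK},\quad L=4K^2,\quad\theta=\frac{c_0\delta}{K^{2}} .
\]
\State {\bf Splitting:} Draw the $\xi_{j,s}$ by \eqref{eq:split}. This is done once for all inputs.
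\State {\bf Compression:} Let $U_0=1$. For $k=1,\dots,K$, estimate the entries of $P_k$ by \eqref{eq:est} and diagonalize the result. Let $V_k$ hold the top $n$ eigenvectors, or all of them if there are fewer. Let the diagonal matrix $\Gamma$ hold the positive parts of the retained eigenvalues at $k=K$. Write $\hat M=U_K\Gamma U_K^\top$.
\State {\bf Sampling:} Draw $(o_1,\dots,o_K)$ with probability proportional to $\tr(\hat M\,E_{o_1}\otimes\dots\otimes E_{o_K})$, and form $Y=\frac1K\sum_kY_{o_k}$. Let $q$ be $Y_{DD}$ clipped to $[1/2,1]$. Record the point $\tilde x=(Y_{aD})_{a\le d}/q$ with weight $\omega=\sqrt q$. Do this $N$ times independently.
\State {\bf Rounding:} Join recorded points at distance at most $8\alpha$. For each connected component, multiply its share of the total weight by $n$ and round to the nearest integer.
\State {\bf Output:} For each component, that many copies of one of its points, divided by $1+4\alpha$. If the result is not in $\BB^n$, output the zero tuple.
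\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

This section states the results and the four propositions behind them. Complete proofs are in Appendix~\ref{sec:proofs}.

\begin{assumption}\label{as}
The target $F$ is defined on $\BB^n$ and has the following properties.
\begin{itemize}
\item \textbf{Symmetry:} Either $F$ is real-valued and permutation invariant, or it is $\R^n$-valued and permutation equivariant.
\item \textbf{Regularity:} $\|F(X)-F(X')\|_\infty\le A\max_i\|x_i-x_i'\|$, where $A\ge1$.
\item \textbf{Efficiency:} $F$ is approximated uniformly within $\varepsilon$ by a ReLU network of size $s\ge1$, or by a Boolean circuit of size $s$ with fixed-point inputs and outputs. This network or circuit reads the ordered tuple and need not be symmetric.
\end{itemize}
\end{assumption}

Relational networks and softmax transformers without positional encodings satisfy the assumption with polynomial $A$ and $s$ when their depth is constant and their width and weights are polynomially bounded. Vector outputs are handled one coordinate at a time.

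\begin{theorem}[Main theorem]\label{thm:main}
Let $\varepsilon,\beta\in(0,1/2)$ and $m\ge(ndA/\varepsilon)^C\log(1/\beta)$. With probability at least $1-\beta$ over $W$, the following holds. For every $F$ satisfying Assumption~\ref{as}, there is a ReLU network $\rho$ of size at most $s\,m^C$ such that, for all $X\in\BB^n$,
\begin{align*}
|\rho(G(X))-F(X)|&\le2\varepsilon&&\text{in the invariant case,}\\
\max_i|\rho(x_i,G(X))-F(X)_i|&\le2\varepsilon&&\text{in the equivariant case.}
\end{align*}
\end{theorem}

The equivariant case says that one exchange with a virtual node simulates attention at polynomial size. Both cases rest on the following guarantee.

\begin{theorem}[Decoding]\label{thm:decode}
Let $\varepsilon,\beta\in(0,1/2)$ and $m\ge(nd/\varepsilon)^C\log(1/\beta)$. With probability at least $1-\beta$ over $W$ and the splitting, the following holds for every $X\in\BB^n$ and every $y$ with $\|y-G(X)\|_\infty\le(nd/\varepsilon)^{-C}$. Algorithm~\ref{alg} runs in time $\poly(m)$ and, with probability at least $9/10$ over its sampling step, returns $\hat X$ with $\dist(\hat X,X)\le\varepsilon$.
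\end{theorem}

\begin{remark}\label{rem:lower}
The width must grow with each parameter, whatever the decoder. If $n\ge2$, decoding all inputs to accuracy $\varepsilon$ requires $m+1\ge1/(2\varepsilon)$. If $\varepsilon<1/(4n)$, it also requires $m\ge nd$.
\end{remark}

Reading $w$ as an input and the $u_i$ as parameters turns the decoder into a learning algorithm. In both corollaries $w\sim\cN(0,I_D)$, the samples are independent, and the success probability is at least $9/10$.

\begin{corollary}[Positive ReLU networks]\label{cor:relu}
Let $g$ be as in \eqref{eq:g}, with arbitrary unit vectors $u_i$ and $\Lambda\le1$. Suppose $\E[y\mid w]=g(w)$ and $y$ has subgaussian norm $O(1)$. From samples $(w,y)$, one can find in time $\poly(n,D,1/\varepsilon)$ a one-hidden-layer ReLU network $\hat g$ with $\E(\hat g(w)-g(w))^2\le\varepsilon^2$.
\end{corollary}

\begin{corollary}[Mixed linear regression]\label{cor:mlr}
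Let $y=\ip{b_I}{w}$, where $\|b_i\|\le1$ and the hidden index $I$ is independent of $w$, with $\PP(I=i)\ge p>0$ for all $i\in[n]$. From samples $(w,y)$, one can find in time $\poly(D,1/p,1/\varepsilon)$ a finite set within Hausdorff distance $\varepsilon$ of $\{b_1,\dots,b_n\}$.
\end{corollary}

\subsection{Proof Sketch}

\paragraph{Stein's lemma at high order.}
The first two propositions show that a moment of order $2k$ can be tested against any unit tensor train at a cost polynomial in $k$.

\begin{proposition}\label{prop:stein}
Let $\ell=2k\ge2$ and $L\ge\ell^2$. Let $\xi_1,\dots,\xi_L$ be independent standard Gaussians in $\R^D$, and put $w=L^{-1/2}\sum_s\xi_s$. For every tensor $T$ of order $\ell$ and every unit vector $u$,
\[
\E Z_T^2=\|T\|_F^2,\qquad\E[\sigma(\ip wu)Z_T]=\kappa_\ell\ip{T}{u^{\otimes\ell}},\qquad|\kappa_\ell|\ge\frac1{11\,k^{5/4}} .
\]
If $T$ is a tensor train, then $Z_T$ can be evaluated with $O(L\ell D)$ vector--matrix products.
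\end{proposition}

\begin{proposition}\label{prop:conc}
Let $g$ be as in \eqref{eq:g}. Let $(w_j,y_j)$ be i.i.d., with $w_j\sim\cN(0,I_D)$, $\E[y_j\mid w_j]=g(w_j)$, and $y_j$ of subgaussian norm $O(1)$. Let $L=4K^2$ and $\theta\in(0,1)$. For each fixed $T$ of order $2k\le2K$ with $\|T\|_F\le1$,
\[
\PP\big(|\mathrm{Est}(T)-\ip{T}{M_k}|>C\theta K^2\big)\le2\exp(-cm\theta^6).
\]
\end{proposition}

\paragraph{Tensor method.}
A \emph{$\delta$-oracle} receives a rational tensor train $T$ of order $2k\le2K$ with $\|T\|_F\le1$, and returns $\ip T{M_k}$ up to an arbitrary error of at most $\delta$. The next two propositions apply to any $g$ of the form \eqref{eq:g}. The losses of the $K$ compression steps add up and are never multiplied together, which is what allows $K$ to be large.

\begin{proposition}\label{prop:compress}
Suppose $3n^2DK\delta\le1$. With a $\delta$-oracle, the compression step produces a positive semidefinite $\hat M$ with
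\[
\|\hat M-M_K\|_*\le11\,n\sqrt{DK\delta}.
\]
Its running time, and hence the bit length of each query, is at most some $B=\poly(n,D,K,\log(1/\delta))$.
\end{proposition}

\begin{proposition}\label{prop:sample}
Let $\alpha\in(0,1)$ and $\Lambda\ge\alpha$, and define $K$ and $\delta$ from $\alpha$ as in Algorithm~\ref{alg}. After compression with a $\delta$-oracle, the matrix $Y$ can be drawn in time $\poly(n,D,1/\alpha)$. It can be coupled with an index $I$ so that
\[
\PP(I=i)=\lambda_i/\Lambda,\qquad\PP\big(\|Y-u_Iu_I^\top\|_F>\alpha\big)\le\alpha .
\]
\end{proposition}

\paragraph{From the algorithm to a network.}
A union bound over all $B$-bit queries and a net of inputs shows that one draw of $W$ supplies the oracle for every multiset. This gives Theorem~\ref{thm:decode}. We then fix the coins and implement the algorithm with ReLU gates. A continuous network cannot digitize all real inputs correctly, so we use several shifted quantizers and take the median of the answers.

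\section{Conclusion and More Discussions}

A reconstruction attack shows that a sum of features retains its summands in usable form. For set networks this is a positive result: up to polynomial factors, an untrained sum-pooling layer supports every Lipschitz computation that a more elaborate architecture can perform.

\subsection{Discussions}

\paragraph{On the activation.}
We use the homogeneity of ReLU and the fact that its even Hermite coefficients decay only polynomially. Leaky ReLU has both properties. The coefficients of tanh and sigmoid decay faster than any polynomial, so our argument does not cover them, although they are the better choice for exact injectivity. There is no conflict with \citet{zweig}, because a real ReLU layer is not holomorphic.

\paragraph{On positivity.}
Compression and sampling both need $M_k$ to be positive semidefinite. Pooling provides this automatically. With coefficients of both signs, learning \eqref{eq:g} is subject to superpolynomial lower bounds for correlational statistical queries \citep{dkkz}.

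\subsection{Future Work}

Our exponents are large, and the algorithm is not meant for practice. We do not know whether a random encoder can be decoded efficiently and stably at a width near the bounds of Remark~\ref{rem:lower}. The decoder we build has polynomial depth, and constant depth remains open. Finally, Theorem~\ref{thm:main} concerns representation. It does not say that gradient descent finds the decoder.

\begin{thebibliography}{99}\small
\bibitem[Adleman(1978)]{adleman} L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
\bibitem[Amir et al.(2023)]{amir} T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
\bibitem[Cai et al.(2023)]{cai} C. Cai, T. S. Hy, R. Yu, and Y. Wang. On the connection between MPNN and graph transformer. ICML, 2023.
\bibitem[Chen et al.(2020)]{cls} S. Chen, J. Li, and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.
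\bibitem[Cramer et al.(2010)]{cramer} M. Cramer et al. Efficient quantum state tomography. Nature Communications, 2010.
\bibitem[Davidson and Dym(2025)]{davidson} Y. Davidson and N. Dym. On the H\"older stability of multiset and graph neural networks. ICLR, 2025.
\bibitem[Diakonikolas and Kane(2020)]{dk20} I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.
\bibitem[Diakonikolas and Kane(2024)]{dk24} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint, 2024.
\bibitem[Diakonikolas et al.(2020)]{dkkz} I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
\bibitem[Diakonikolas et al.(2010)]{dkn} I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS, 2010.
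\bibitem[Ferris and Vidal(2012)]{ferris} A. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. Physical Review B, 2012.
\bibitem[Fowl et al.(2022)]{fowl} L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. Robbing the fed: Directly obtaining private data in federated learning with modified models. ICLR, 2022.
\bibitem[It\^o(1951)]{ito} K. It\^o. Multiple Wiener integral. J. Math. Soc. Japan, 1951.
\bibitem[Iurada et al.(2025)]{iurada} L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
\bibitem[Kir\'aly and Oberhauser(2019)]{kiraly} F. Kir\'aly and H. Oberhauser. Kernels for sequentially ordered data. JMLR, 2019.
\bibitem[Lee et al.(2019)]{settransformer} J. Lee, Y. Lee, J. Kim, A. Kosiorek, S. Choi, and Y. W. Teh. Set transformer. ICML, 2019.
\bibitem[Liu and Li(2022)]{liuli} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
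\bibitem[Lu et al.(2021)]{lu} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.
\bibitem[Oseledets(2011)]{oseledets} I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
\bibitem[Santoro et al.(2017)]{santoro} A. Santoro et al. A simple neural network module for relational reasoning. NeurIPS, 2017.
\bibitem[Segol and Lipman(2020)]{segol} N. Segol and Y. Lipman. On universal equivariant set networks. ICLR, 2020.
\bibitem[Shen et al.(2026)]{shen} Y. Shen, Z. Wang, J. Qian, and Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
\bibitem[Tabaghi and Wang(2024)]{tabaghi} P. Tabaghi and Y. Wang. Universal representation of permutation-invariant functions on vectors and tensors. ALT, 2024.
\bibitem[Tansley et al.(2026)]{tansley} E. Tansley, R. Makhlouf, E. Massart, and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
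\bibitem[Wagstaff et al.(2022)]{wagstaff} E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, and I. Posner. Universal approximation of functions on sets. JMLR, 2022.
\bibitem[Wang et al.(2024)]{pwang} P. Wang, S. Yang, S. Li, Z. Wang, and P. Li. Polynomial width is sufficient for set representation with high-dimensional features. ICLR, 2024.
\bibitem[Wang et al.(2022)]{wll} Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714, 2022.
\bibitem[Zaheer et al.(2017)]{zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, and A. Smola. Deep sets. NeurIPS, 2017.
\bibitem[Zhong et al.(2017)]{zhong} K. Zhong, Z. Song, P. Jain, P. Bartlett, and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
\bibitem[Zweig and Bruna(2022)]{zweig} A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.
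\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Stein's Lemma for Split Weights}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
Each term of the sum in \eqref{eq:Z} has second moment $\|T\|_F^2$. For two different index sets, some $\xi_s$ occurs in only one of the two terms, and it occurs linearly. The terms are therefore orthogonal, and $\E Z_T^2=\|T\|_F^2$.

Write $\xi_s=z_su+\xi_s^\perp$ with $\xi_s^\perp\perp u$, and put $z=\ip wu=L^{-1/2}\sum_sz_s$. The vectors $\xi_s^\perp$ are centered, and they are independent of each other and of the $z_s$. For distinct indices it follows that
\[
\E\big[\sigma(z)\ip T{\xi_{s_1}\otimes\dots\otimes\xi_{s_\ell}}\big]=\ip T{u^{\otimes\ell}}\,\E[\sigma(z)z_{s_1}\cdots z_{s_\ell}] .
\]
For a polynomial $f$, Gaussian integration by parts in each of the $\ell$ variables, followed by Stein's lemma in $z$, gives
\[
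\E[f(z)z_{s_1}\cdots z_{s_\ell}]=L^{-\ell/2}\E f^{(\ell)}(z)=L^{-\ell/2}\E[f(z)\He_\ell(z)] .
\]
The two outer expressions are continuous in $f$ for the Gaussian $L^2$ norm, so they also agree for $f=\sigma$. Summing over index sets proves the second identity.

Two integrations by parts give $\E[\sigma(z)\He_{2k}(z)]=\He_{2k-2}(0)/\sqrt{2\pi}$, and $|\He_{2k-2}(0)|=(2k-1)!!/(2k-1)$. Hence
\[
\kappa_{2k}^2=\prod_{t=0}^{\ell-1}\Big(1-\frac tL\Big)\cdot\frac{\binom{2k}k4^{-k}}{2\pi(2k-1)^2}\ge\frac12\cdot\frac{1}{2\sqrt k}\cdot\frac1{8\pi k^2}\ge\frac1{121\,k^{5/2}} .
\]

For a tensor train, put $A_t(\xi)=\sum_j\xi(j)A_t(j)$ and
\[
v_{s,t}=\sum_{s_1<\dots<s_t\le s}A_1(\xi_{s_1})\cdots A_t(\xi_{s_t}).
\]
Then $v_{s,0}=1$, $v_{0,t}=0$ for $t\ge1$, and $v_{s,t}=v_{s-1,t}+v_{s-1,t-1}A_t(\xi_s)$. The sum in \eqref{eq:Z} is $v_{L,\ell}$.
\end{proof}

\subsection{Concentration Bound for the Moments}

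\begin{proof}[Proof of Proposition~\ref{prop:conc}]
The $\zeta_{j,s}$ are independent of $(w_j,y_j)$, so $y_j$ and $\xi_j$ are conditionally independent given $w_j$. Proposition~\ref{prop:stein} gives
\[
\E[y_jZ_T]=\E[g(w_j)Z_T]=\kappa_{2k}\ip T{M_k}.
\]
Let $R=\theta^{-2}$. By the inequalities of H\"older and Chebyshev, clipping changes this expectation by at most
\[
\E\big[|y_j||Z_T|\mathbf 1\{|Z_T|>R\}\big]\le(\E y_j^4)^{1/4}(\E Z_T^2)^{1/2}\,\PP(|Z_T|>R)^{1/4}\le CR^{-1/2}=C\theta .
\]
The variables $y_j[Z_T(\xi_j)]_R$ are independent and have subgaussian norm $O(R)$. Their average is thus within $\theta$ of its mean, except with probability $2\exp(-cm\theta^2/R^2)$. Finally, divide by $|\kappa_{2k}|\ge1/(11K^2)$.
\end{proof}

\subsection{Compression}

\begin{fact}\label{fact:eig}
Given a rational symmetric matrix $P$ and $\tau\in(0,1)$, one can compute an exactly orthogonal rational matrix $O$ and a rational diagonal matrix $\Delta$ with $\|P-O\Delta O^\top\|\le\tau$. The time is polynomial in the length of $P$ and in $\log(1/\tau)$.
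\end{fact}

This is Jacobi's method. For an $r\times r$ matrix, the rotation that removes the largest off-diagonal entry multiplies the off-diagonal Frobenius norm by at most $1-r^{-2}$. Replace it by a rotation with cosine $(1-t^2)/(1+t^2)$ and sine $2t/(1+t^2)$, where $t$ is a dyadic number accurate enough to add at most $\tau/(2r^2)$ to that norm. Both the number of rotations and the length of each $t$ are polynomial.

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
By induction, $U_k$ and $\bar U_k$ have orthonormal columns. Let $V_t(j)$ consist of the rows of $V_t$ whose second index is $j$. Row $(j_1,\dots,j_k)$ of $U_k$ is then $V_1(j_1)\cdots V_k(j_k)$, so the columns of $\bar U_k$ are tensor trains of unit norm. An entry of $P_k$ is the inner product of $M_k$ with the tensor product of two such columns. It is therefore a legal query.

Query the entries on and above the diagonal, clip the answers to $[-2,2]$, and round them to multiples of $\delta$. The matrix has at most $nD$ rows, so the spectral error is at most $2nD\delta$. Fact~\ref{fact:eig} now gives $\hat P_k=O\Delta O^\top$ with
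\[
\|\hat P_k-P_k\|\le\tau:=3nD\delta .
\]
We take the columns of $V_k$ from $O$. Because the answers were rounded, the length of $V_k$ is $\poly(n,D,\log(1/\delta))$ regardless of the earlier steps. This proves the bound $B$.

Put $t_k=\tr(U_k^\top M_kU_k)=\sum_i\lambda_i\|U_k^\top u_i^{\otimes k}\|^2$, so that $t_0=\Lambda$. Since $\|u_i\|=1$, we have $\tr P_k=t_{k-1}$. The matrix $P_k$ is positive semidefinite of rank at most $n$. By Weyl's inequality, the retained eigenvalues of $\hat P_k$ sum to at least $\tr P_k-n\tau$. Therefore
\[
t_k=\tr(V_k^\top P_kV_k)\ge\tr(V_k^\top\hat P_kV_k)-n\tau\ge t_{k-1}-2n\tau .
\]
With $\Pi=U_KU_K^\top$ and $v_i=u_i^{\otimes K}$, we obtain
\[
\sum_i\lambda_i\|v_i-\Pi v_i\|^2=\Lambda-t_K\le2nK\tau .
\]
For a unit vector $v$ we have $\|vv^\top-\Pi vv^\top\Pi\|_*\le2\|v-\Pi v\|$. The Cauchy--Schwarz inequality and $\Lambda\le2$ give
\[
\|M_K-\Pi M_K\Pi\|_*\le2\sqrt{2\Lambda nK\tau}\le4\sqrt{nK\tau}.
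\]
Next, $\Pi M_K\Pi=U_K(V_K^\top P_KV_K)U_K^\top$. All eigenvalues of $\hat P_K$ are at least $-\tau$, so $\|\Gamma-V_K^\top P_KV_K\|\le2\tau$. As $nK\tau\le1$, this yields $\|\hat M-\Pi M_K\Pi\|_*\le2n\tau\le2\sqrt{nK\tau}$. The total is $6\sqrt{nK\tau}\le11n\sqrt{DK\delta}$.
\end{proof}

\subsection{Sampling}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
The matrices $E_o$ in \eqref{eq:povm} are positive semidefinite, and
\[
\sum_oE_o=\frac1{2D}\sum_{a,b}(e_ae_a^\top+e_be_b^\top)=I_D .
\]
For a unit vector $u$, the numbers $p_u(o)=u^\top E_ou$ are thus a probability distribution. They satisfy $p_u(a,b,1)-p_u(a,b,-1)=u_au_b/D$. Under $p_u$, the matrix $Y_o$ therefore has mean $uu^\top$, and $\|Y_o\|_F=D$. The average $Y$ of $K$ independent copies obeys
\begin{equation}\label{eq:cheb}
\PP(\|Y-uu^\top\|_F>\alpha)\le\frac{D^2}{K\alpha^2}\le\frac\alpha2 .
\end{equation}

For a string $\mathbf o=(o_1,\dots,o_K)$, let $E_{\mathbf o}=E_{o_1}\otimes\dots\otimes E_{o_K}$. Then
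\[
\frac{\tr(M_KE_{\mathbf o})}\Lambda=\sum_i\frac{\lambda_i}\Lambda\prod_{k=1}^Kp_{u_i}(o_k).
\]
This is the law obtained by drawing $I$ and then drawing $K$ independent symbols from $p_{u_I}$. The matrices $E_{\mathbf o}$ are positive semidefinite and sum to the identity. By Proposition~\ref{prop:compress} and the choice of $\delta$,
\[
\sum_{\mathbf o}\big|\tr((\hat M-M_K)E_{\mathbf o})\big|\le\|\hat M-M_K\|_*\le\alpha^2/4 .
\]
In particular $\hat M\ne0$. For nonzero nonnegative vectors $f$ and $f^*$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\Big\|\frac f{\|f\|_1}-\frac{f^*}{\|f^*\|_1}\Big\|_1\le\frac{2\|f-f^*\|_1}{\|f^*\|_1}.
\end{equation}
So the law used by the algorithm is within total variation distance $\alpha^2/(4\Lambda)\le\alpha/4$ of the mixture.

To sample from that law, fix a prefix $o_1,\dots,o_t$. Put $H_k=E_{o_k}$ for $k\le t$ and $H_k=I_D$ for $k>t$. The recursion
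\[
C_0=1,\qquad C_k=V_k^\top(C_{k-1}\otimes H_k)V_k
\]
computes $C_K=U_K^\top(H_1\otimes\dots\otimes H_K)U_K$, and the prefix has probability $\tr(\Gamma C_K)/\tr\Gamma$. These are rational numbers of polynomial length. We can therefore draw the symbols one at a time, losing at most another $\alpha/4$ in total variation by using finitely many coins. A maximal coupling with the mixture and \eqref{eq:cheb} finish the proof.
\end{proof}

\subsection{Proof for the Decoding Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
The quantities $N,K,L,B,1/\alpha,1/\delta,1/\theta$ are all at most $\poly(nd/\varepsilon)$. Choose the constant in the theorem so that $\|y-G(X)\|_\infty\le\theta^3$.

\emph{One oracle for all inputs.} Let $h=\theta^3/(2\sqrt{LD})$. Take an $h$-net of $\BB^n$ for the metric $\max_i\|x_i-x_i'\|$, with at most $(3/h)^{nd}$ points. Consider the event that
\begin{equation}\label{eq:norms}
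\sum_{j,s}\|\xi_{j,s}\|^2\le4mLD
\end{equation}
and that the bound of Proposition~\ref{prop:conc} holds, with observations $G(X_0)$, for every net point $X_0$ and every legal query of at most $B$ bits. Its complement has probability at most
\[
e^{-cm}+2^{B+2}(3/h)^{nd}e^{-cm\theta^6}\le\beta .
\]
Assume the event holds. Since $\|w_j\|^2\le\sum_s\|\xi_{j,s}\|^2$, we have $\frac1m\sum_j\|w_j\|\le2\sqrt{LD}$. If $X_0$ is the net point nearest to $X$, then
\[
\frac1m\sum_j|y_j-G_j(X_0)|\le\theta^3+2h\sqrt{LD}=2\theta^3 .
\]
Using $y$ in place of $G(X_0)$ thus changes $\mathrm{Est}(T)$ by at most $22\theta K^2$. For small $c_0$, every query of at most $B$ bits is answered within $\delta/2$ of its value for $X_0$. This includes queries chosen adaptively.

Under \eqref{eq:norms}, the estimate is Lipschitz in $(y,\xi)$ with constant at most $(CmLD/\theta)^{CK}$. Polynomially many bits therefore suffice to evaluate it within another $\delta/2$. Hence the algorithm has a $\delta$-oracle for $X_0$. As $h\le\varepsilon/2$, it remains to recover $X_0$ within $\varepsilon/2$. From now on $x_i,r_i,u_i,\lambda_i$ refer to $X_0$, and $1\le\Lambda\le\sqrt2$.

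\emph{Locations.} Couple the $N$ samples with independent indices $I_1,\dots,I_N$ by Proposition~\ref{prop:sample}. With probability at least $1-N\alpha\ge0.99$, every sample satisfies $\|Y-u_Iu_I^\top\|_F\le\alpha$. The last column of $u_iu_i^\top$ is $(x_i,1)/r_i^2$, and $r_i^{-2}\in[1/2,1]$. So $|q-r_I^{-2}|\le\alpha$, and
\[
\|\tilde x-x_I\|\le2\|(Y_{aD})_{a\le d}-qx_I\|\le4\alpha,\qquad|\omega-1/r_I|\le\alpha .
\]
The second bound allows an error of $\alpha/4$ in computing the square root.

\emph{Multiplicities.} Let $N_i=|\{t:I_t=i\}|$. We have $\E\sum_i|N_i/N-\lambda_i/\Lambda|\le\sqrt{n/N}=10^{-3}/n$. By Markov's inequality, the sum is at most $0.02/n$ with probability at least $0.95$. Put
\[
f_i=\frac1N\sum_{t:I_t=i}\omega_t,\qquad f_i^*=\frac{\lambda_i}{\Lambda r_i}=\frac1{n\Lambda}.
\]
On the two events, $\|f-f^*\|_1\le\alpha+0.02/n\le0.03/n$. By \eqref{eq:normalize},
\begin{equation}\label{eq:counts}
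\sum_i\Big|\frac{nf_i}{\|f\|_1}-1\Big|\le0.09 .
\end{equation}
In particular, every index is sampled. Samples with the same index are within $8\alpha$ of each other, so the connected components induce a partition of $[n]$. By \eqref{eq:counts}, rounding returns the exact number of indices in each part. A component has diameter at most $8\alpha N$, and the final rescaling moves a point by at most $4\alpha$ and places it in $\BB$. Thus $\dist(\hat X,X_0)\le8\alpha N+8\alpha\le\varepsilon/2$, with probability at least $0.94$.
\end{proof}

\subsection{Proof for Set Networks}

The derandomization below follows \citet{adleman}. Shifted grids go back to Kolmogorov's superposition theorem, and their use with a median in ReLU networks appears in \citet{lu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:decode} with accuracy $\varepsilon_1=\varepsilon/(30A)$. With probability at least $1-\beta$ over $W$, some splitting satisfies the event in its proof. Fix such a splitting. Let $\eta\le\varepsilon_1/\sqrt d$ be an inverse-polynomial rational below the noise tolerance. By \eqref{eq:norms}, all coordinates of $G(X)$ and of $x_i$ are bounded by $H=3\sqrt{mLD}$. Put $S=2(m+d)+1$.

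\emph{A deterministic circuit.} Call $y\in(\eta/S)\mathbb Z^m$ admissible if $\|y-G(X)\|_\infty\le\eta$ for some $X$, and fix one such tuple $X_y$. There are at most $2^{\poly(m)}$ admissible vectors. Any other compatible $X$ has $\dist(X,X_y)\le2\varepsilon_1$, because the algorithm succeeds for both with positive probability.

Run the algorithm $J$ times and select an output within distance $2\varepsilon_1$ of more than half of the outputs. These distance tests are bipartite matching problems. Except with probability $e^{-cJ}$, more than half of the outputs are within $\varepsilon_1$ of $X_y$. In that case a selection exists, and every valid selection is within $3\varepsilon_1$ of $X_y$. For $J=\poly(m)$, a union bound gives one choice of coins that works for all admissible $y$.

Fix these coins and round the output coordinates toward zero to dyadic numbers. We obtain a Boolean circuit of size $\poly(m)$. On an admissible $y$ it returns $\hat X\in\BB^n$ with
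\[
\dist(\hat X,X)\le\varepsilon':=6\varepsilon_1\qquad\text{for every compatible }X.
\]
On Boolean values, the gates $\sigma(a+b-1)$ and $1-a$ implement this circuit as a ReLU network.

\emph{Evaluating the target.} Append the given network or circuit for $F$, using a linear layer to convert binary digits into real numbers. In the invariant case the result is within $\varepsilon+A\varepsilon'\le2\varepsilon$ of $F(X)$.

In the equivariant case the circuit also receives a point within $\varepsilon'$ of $x_i$. It moves the nearest element $\hat x_j$ of $\hat X$ to the first position, and we read the first output of $F$. For the analysis, index $\hat X$ so that $\|\hat x_l-x_l\|\le\varepsilon'$ for all $l$. Then $\|\hat x_j-x_i\|\le3\varepsilon'$, so $\|x_j-x_i\|\le4\varepsilon'$ and $\|\hat x_i-x_j\|\le5\varepsilon'$. Exchanging positions $i$ and $j$ in $\hat X$ gives a tuple $\hat X'$ within $5\varepsilon'$ of $X$ in every position. By equivariance, $F(\hat X)_j=F(\hat X')_i$. The error is therefore at most $\varepsilon+5A\varepsilon'=2\varepsilon$.

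\emph{Digitizing the input.} Make $S$ copies of this construction, indexed by $t=0,\dots,S-1$. Copy $t$ uses the thresholds $b=\eta(k+t/S)$ with $k\in\mathbb Z$ and $|b|\le H+\eta$. For each of its at most $m+d$ real inputs $z$ and each threshold, it computes
\[
\sigma\big(S(z-b)/\eta+1\big)-\sigma\big(S(z-b)/\eta\big).
\]
This equals $\mathbf 1\{z\ge b\}$ unless $z\in(b-\eta/S,b)$. These intervals are disjoint over all pairs $(k,t)$, so each real input spoils at most one copy. A strict majority of the copies therefore receive exact bits.

Each of those copies replaces $z$ by the largest threshold not exceeding it. This gives an admissible $y$ compatible with $X$, and a point within $\sqrt d\,\eta\le\varepsilon'$ of $x_i$. Its output is within $2\varepsilon$ of the target. The median of all $S$ outputs then has the same guarantee. A sorting network computes the median with $O(S^2)$ ReLUs, since $\max(a,b)=a+\sigma(b-a)$. The total size is at most $S(s+\poly(m))\le s\,m^C$.
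\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:lower}]
Two inputs with the same pooled vector must be within distance $2\varepsilon$. Along a diameter of $\BB$ the encoder has at most $m$ breakpoints. It is thus affine on a segment $[a,b]$ of length at least $2/(m+1)$, with midpoint $x$. The tuples $(a,b,x,\dots,x)$ and $(x,\dots,x)$ have the same pooled vector and are at distance at least $1/(m+1)$.

For the second claim, let $X_0=((i-1)e_1/n)_{i\le n}$. The tuples $V$ with $\max_i\|v_i\|=1/(4n)$ form a centrally symmetric sphere of dimension $nd-1$. If $m<nd$, the Borsuk--Ulam theorem gives such a $V$ with $G(X_0+V)=G(X_0-V)$. These two inputs are at distance $1/(2n)$.
\end{proof}

\subsection{Proofs for the Learning Problems}

In both proofs, Proposition~\ref{prop:conc} and a union bound over the $B$-bit queries provide a $\delta$-oracle from polynomially many samples, with probability at least $0.99$. From each sampled $Y$ we take a leading unit eigenvector $\hat u$ of its symmetric part, using Fact~\ref{fact:eig} with accuracy $\alpha$. If $\|Y-u_Iu_I^\top\|_F\le\alpha$, then $\hat u$ is a leading eigenvector of a matrix within $2\alpha$ of $u_Iu_I^\top$. The spectral gap of $u_Iu_I^\top$ is one, so the Davis--Kahan theorem gives $\min_\pm\|\hat u\pm u_I\|\le C\alpha$.

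\begin{proof}[Proof of Corollary~\ref{cor:relu}]
We have
\[
g(w)=\ip vw+\frac12\sum_i\lambda_i|\ip{u_i}w|,\qquad v=\E[yw],\qquad\Lambda=\sqrt{2\pi}\,\E y .
\]
Estimate $v$ and $\Lambda$ within $\varepsilon/4$ by sample means. If $\hat\Lambda\le\varepsilon/2$, return zero, which suffices because $\|g\|_{L^2}\le\Lambda$. Otherwise $\Lambda\ge\varepsilon/4$. Draw $N=\lceil C/\varepsilon^2\rceil$ vectors $\hat u_t$ with $\alpha=c/N$, and return
\[
\hat g(w)=\ip{\hat v}w+\frac{\hat\Lambda}{2N}\sum_{t=1}^N|\ip{\hat u_t}w| .
\]
This is a network with $2N+2$ ReLUs. All $N$ couplings succeed with probability at least $0.99$. The functions $|\ip{u_{I_t}}\cdot|$ are independent and have unit $L^2$ norm. So their average is within $10/\sqrt N$ of its mean $\sum_i(\lambda_i/\Lambda)|\ip{u_i}\cdot|$ in $L^2$, with probability at least $0.99$. On these events,
\[
\|\hat g-g\|_{L^2}\le\frac\varepsilon4+\frac\varepsilon8+C\alpha+\frac5{\sqrt N}\le\varepsilon .\qedhere
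\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlr}]
Note that $n\le1/p$. The conditional mean of $\sigma(y)$ given $w$ has the form \eqref{eq:g}, with $\lambda_i=\PP(I=i)\|b_i\|$, $u_i=b_i/\|b_i\|$ and $\Lambda\le1$. Zero vectors $b_i$ are omitted.

Let $\tau=\varepsilon p/10$, $N=\lceil C\log(2n)/(p\tau)\rceil$ and $\alpha=c/N$. Draw $\hat u_1,\dots,\hat u_N$. The candidates are $0$ and all vectors $a\hat u_t$, where $a$ runs over a grid of spacing $\tau/4$ in $[-1,1]$. If $\hat M=0$, the only candidate is $0$.

If $\|b_i\|\le\tau$, the candidate $0$ is within $\tau$ of $b_i$. Otherwise $\Lambda\ge\lambda_i\ge p\tau\ge\alpha$, so Proposition~\ref{prop:sample} applies. With probability at least $0.98$, every such index is sampled and all couplings succeed. Then each $b_i$ is within $\tau$ of a candidate.

For a candidate $b$, let $\psi(b)=\PP(|y-\ip bw|\le\tau)$. If $\|b-b_i\|\le\tau$ for some $i$, then $\psi(b)\ge0.68p$. If $\|b-b_i\|>\varepsilon$ for all $i$, the bound on the Gaussian density gives $\psi(b)\le\sqrt{2/\pi}\,\tau/\varepsilon\le0.08p$. Estimate every $\psi(b)$ within $p/10$ from fresh samples, and keep the candidates whose estimate is at least $p/3$. The resulting set is within Hausdorff distance $\varepsilon$ of $\{b_1,\dots,b_n\}$.
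\end{proof}

\end{document}
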